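# Optimal Poisoning of Linear Regression over Cumulative Distribution Functions: Sharp Structure and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index locates a key by evaluating a model of the cumulative distribution function (CDF), and an attacker can spoil this model by inserting poison keys. For least-squares linear models, Sato, Aumüller and Matsui (2026) proved that every poison in an optimal attack is chained to a legitimate key. Their theorem leaves exponentially many candidate attacks. They also observed that optimal attacks usually occupy the two ends of the key range and one interior segment, a shape they call Seg+E.

We strengthen their theorem in three ways. (i) When duplicate keys are allowed, every optimal attack is Seg+E, which proves their conjecture. (ii) When keys must be distinct, an optimal attack is Seg+E whenever $w(\ell+1)<1/12$, where $w$ is the fitted slope and $\ell$ is the length of the longest run of consecutive legitimate keys. On every instance, an optimal attack has $O(N^{1/3})$ segments, where $N$ is the total number of keys. Both bounds are tight up to constant factors. (iii) An optimal attack can always be computed with a number of operations polynomial in the number of keys and the budget, independently of the size of the key universe.

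## 1 Introduction

**Table 1.** Previous and new results. There are $n$ legitimate keys, the budget is $\lambda$, and $M=n+\lambda$. The poisoned set has $N\le M$ keys and slope $w$. The longest run of consecutive legitimate keys has length $\ell\le n$.

| | Sato et al. [3] | This paper |
|---|---|---|
| Structure, duplicates allowed | Poisons lie on legitimate keys; Seg+E conjectured | Always Seg+E |
| Structure, distinct keys | Poisons are chained to legitimate keys | Seg+E if $w(\ell+1)<\frac1{12}$; always $O(N^{1/3})$ segments |
| Exact optimum, duplicates allowed | $O\big(M\binom{n+\lambda-1}{\lambda}\big)$ | $O(n\lambda)$ |
| Exact optimum, distinct keys | $O\big(M\binom{2n-2+\lambda}{\lambda}\big)$ | $O(n\lambda^3)$ for sparse keys; $O(\ell^2n\lambda^4M^4)$ otherwise |

Learned indexes [1] predict the rank of a key by regression and then search near the prediction. Their speed depends on the quality of the fit, which an attacker can degrade by adding keys to the training set. Kornaropoulos et al. [2] formulated the basic version of this problem: insert at most $\lambda$ keys so as to maximize the mean squared error (MSE) of the best line.

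The strongest known structural result is due to Sato et al. [3]. It excludes poisons that are detached from the legitimate keys, but allows the budget to be spread over those keys in any way. The resulting exact algorithm takes exponential time. In all 3,000 small benchmark instances of [3], the optimum was attained by a Seg+E attack, although the same paper constructs instances where it is not. Three questions remain:

- Is Seg+E always optimal when duplicates are allowed, as conjectured in [3]?
- For distinct keys, when is Seg+E optimal, and how scattered can an optimal attack be?
- Can an optimal attack be found in polynomial time?

We answer all three.

- With duplicates allowed, every attack that cannot be improved by moving one poison is Seg+E (Theorem 1).
- For distinct keys, the same holds if $\delta=w(\ell+1)<1/12$. Without any assumption, an optimal attack has $O(\min\{N^{1/3},(1+\sqrt\delta)\log N\})$ segments (Theorem 2).
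- There are instances with $\delta=O(1)$ on which no optimal attack is Seg+E, and instances that require $\Omega(N^{1/3})$ segments (Theorem 3).
- The problem of [2] can be solved exactly in time polynomial in $n$ and $\lambda$ (Theorem 4).

**Summary of Algorithms.** The $O(n\lambda)$ and $O(n\lambda^3)$ entries of Table 1 are the Seg+E searches of [3]. Our contribution there is the proof that they return a global optimum. If the keys are too dense for this proof to apply, their range is polynomially bounded, and dynamic programming finds the optimum.

Section 2 reviews earlier work, and Section 3 fixes the problem. Section 4 studies the relocation of poisons, and Section 5 derives the main theorems. Sections 6 and 7 discuss limitations and conclude. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Learned Indexes

Following Kraska et al. [1], many indexes assign a linear model to each range of consecutive keys. Examples include ALEX [5] and the PGM-index [6]. We study one such model, trained by least squares.

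### 2.2 Attacks on Learned Indexes

Kornaropoulos et al. [2] proposed a greedy attack. Sato et al. [3] showed that it is optimal for one poison but not for several, and introduced the relaxed problem and the Seg+E class. Their later paper on the PGM-index [4] treats the maximum error. For that loss, with duplicates allowed, some optimal attack puts all poisons on one key. That paper still cites the MSE statement as a conjecture. Attacks on ALEX are studied in [7].

We use two ideas from [3]. The first is to compare a move of a poison with the opposite move, which [3, Thm. 6] does for a *fixed* slope. Our main task is to control the effect of refitting the slope. The second is to place single holes inside long runs of keys, as in the counterexample of [3, §6.6]. We also use the classical identity between rank covariance and Gini's mean difference [8], and the standard comparison of second moments through integrated tails [9].

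## 3 Problem Statement and Existing Results

### 3.1 Problem Statement

For a multiset $\mathcal X=\{x_1\le\dots\le x_N\}$ with $x_1<x_N$, let
$$E(\mathcal X)=\min_{w,a}\frac1N\sum_{i=1}^N(wx_i+a-i)^2 .$$
Put $G=\sum_{i<j}|x_i-x_j|$ and $V=\sum_{i<j}(x_i-x_j)^2$. The keys have variance $V/N^2$, and their covariance with the ranks is $G/(2N)$. Hence the loss and the optimal slope are
$$E(\mathcal X)=\frac{N^2-1}{12}-\frac{G^2}{4V},\qquad w=\frac{NG}{2V}=\frac{\sum_{i<j}(j-i)(x_j-x_i)}{\sum_{i<j}(x_j-x_i)^2}.\tag{1}$$
In particular $w>0$, and $w\le1$ if the keys are distinct integers.

**Definition 1 (Poisoning problems [2, 3]).** We are given integer keys $\mathcal K=\{k_1<\dots<k_n\}$, with $n\ge2$, and a budget $\lambda\ge1$. In the *original setting*, an attack is a set $\mathcal P$ of at most $\lambda$ integers in $[k_1,k_n]\setminus\mathcal K$. In the *relaxed setting*, it is a multiset of at most $\lambda$ integers in $[k_1,k_n]$. An attack is *optimal* if it maximizes $E(\mathcal K\uplus\mathcal P)$. It is *locally optimal* if no feasible relocation of one poison increases this value.

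**Definition 2 (Segments and Seg+E).** In the original setting, list the integers of $[k_1,k_n]\setminus\mathcal K$ in increasing order, and call those outside $\mathcal P$ *free*. A *segment* is a maximal stretch of poisons in this list. A segment and its poisons are *interior* if there are free integers on both sides of it. The attack is *Seg+E* if it has at most one interior segment.

In the relaxed setting, a poison is *interior* if it differs from $k_1$ and $k_n$. The attack is *Seg+E* if all its interior poisons are equal.

For $n\ge3$ these are the Seg+E classes of [3]. Throughout, $\ell$ is the largest number of consecutive integers contained in $\mathcal K$, and $M=n+\lambda$.

### 3.2 Existing Results

We use the following results of [3], only for running times.

- **(F1)** In the original setting, each poison of an optimal attack is joined to a legitimate key by consecutive poisons [3, Thm. 2]. It is therefore within distance $\lambda$ of $\mathcal K$.
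- **(F2)** In the relaxed setting, an optimal attack is supported on $\mathcal K$ and has exactly $\lambda$ poisons [3, Thms. 3 and 4].
- **(F3)** The best Seg+E attack in the original setting can be found in $O(n\lambda^3)$ time. The best relaxed Seg+E attack with exactly $\lambda$ poisons, all on $\mathcal K$, can be found in $O(n\lambda)$ time [3, §5.3].

## 4 Relocating Poisons

### 4.1 An Exchange Inequality

Fix an attack, and let $\mathcal X=\mathcal K\uplus\mathcal P$ have size $N$, mean $\bar x$ and slope $w$. We apply the change of coordinates $x\mapsto w(x-\bar x)$, which does not affect $E$. The keys become $u_1\le\dots\le u_N$, with sum zero, and the integers become a grid of spacing $w$. We use these coordinates until the end of Section 5.2, and in Appendices A and B.

For a multiset of $N$ reals, write $A=V/N$ for its centered sum of squares, and $C=G/2$. By (1), maximizing $E$ for fixed $N$ means minimizing $C^2/A$, and the slope is $C/A$. The slope of $(u_i)$ is $1$, so
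$$A=C=\sum_iu_i^2=\frac14\sum_{i,j}|u_i-u_j|.\tag{2}$$
Define
$$f(t)=\#\{i:u_i\le t\}-\frac N2,\qquad \Psi(t)=t^2-\sum_i|t-u_i| .$$
Then $\Psi'(t)=2(t-f(t))$ almost everywhere.

**Lemma 1.** *Move poisons $p_1,\dots,p_k$ to real positions $q_1,\dots,q_k$, and let $\eta(t)=\#\{i:p_i\le t\}-\#\{i:q_i\le t\}$. The new centered sum of squares is*
$$A'=A+2\int t\,\eta(t)\,dt-\frac1N\Big(\int\eta\Big)^2 .$$
*If the move does not increase $E$, then*
$$\sum_i\big(\Psi(p_i)-\Psi(q_i)\big)\ \ge\ \int\eta^2-\frac1N\Big(\int\eta\Big)^2-\big(\sqrt{A'}-\sqrt A\big)^2.\tag{3}$$

*Proof.* For a locally Lipschitz function $g$ we have $\sum_i(g(q_i)-g(p_i))=\int g'\eta$. Taking $g(t)=t$ and $g(t)=t^2$ gives the formula for $A'$.

Counting the pairs separated by each $t$ gives $C=\frac12\int(N^2/4-f^2)$. The move replaces $f$ by $f-\eta$, so $C'=A+\int f\eta-\frac12\int\eta^2$. Therefore
$$A'+A-2C'=\int\Psi'\eta+\int\eta^2-\frac1N\Big(\int\eta\Big)^2 .$$
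The loss does not increase exactly when $C'\ge\sqrt{AA'}$, that is, when the left side is at most $(\sqrt{A'}-\sqrt A)^2$. ∎

For a single move from $p$ to $q$, with $D=|q-p|$, the lemma reads
$$\Psi(p)-\Psi(q)\ \ge\ \frac{D(N-D)}N-\big(\sqrt{A'}-\sqrt A\big)^2,\qquad A'=A+q^2-p^2-\frac{D^2}N.\tag{4}$$

We treat the two settings together. In the original setting, a *target* is a free grid point, and we put $\omega=w$. In the relaxed setting, a target is any real number in $[u_1,u_N]$, and we put $\omega=0$. In both settings an interior poison has targets on both sides.

*A locally optimal attack satisfies (4) for every poison $p$ and every target $q$.* Only non-grid targets in the relaxed setting need an argument. Remove $p$, and let $q$ vary between two consecutive remaining keys. Then $C'$ is affine in $q$ and $\sqrt{A'}$ is convex, so $C'-\sqrt{AA'}$ is concave. This function is nonnegative at the two keys, hence also between them.

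### 4.2 The Cost of Refitting

The last term in (4) is the cost of refitting the slope. We show that, for the moves we need, it cancels at most five sixths of the preceding term. In this subsection the attack is locally optimal.

**Lemma 2.** *Let $p$ be a poison, $q$ a target, and $\varphi$ the average of $f$ between them. If $q>p$, then $p\le\varphi-\frac12$. If $q<p$, then $p\ge\varphi+\frac12$. Consequently, every interior poison satisfies $|p|\le(N-3)/2$, and two poisons with a target strictly between them differ by at least $1$.*

*Proof.* The move changes the centered key vector by a vector of squared norm $D^2(1-1/N)$. By the triangle inequality, $(\sqrt{A'}-\sqrt A)^2\le D^2-D^2/N$. For $q>p$ we have $\Psi(p)-\Psi(q)=D(2\varphi-2p-D)$, so (4) gives $2\varphi-2p\ge1$. The case $q<p$ is symmetric. The consequences hold because $f$ is nondecreasing and $|f|\le N/2-1$ on $(u_1,u_N)$. ∎

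**Lemma 3.** *Every interior poison $p$ satisfies $A\ge Np^2/12$. If $\omega\le1/24$, then $A\ge\frac3{10}Np^2$.*

*Proof sketch.* Let $h(t)=\sum_i|t-u_i|-N|t|$, so that $A=\int h$. Since $p$ cannot profitably move to a target $t\in[-|p|,|p|]$, inequality (4) leads to $h(t)\ge\frac N{2|p|}(|p|-|t|)^2$. The integral of this bound is $Np^2/3$. Occupied grid points cost only a constant factor. ∎

**Lemma 4.** *Let $b$ be the largest absolute value of an interior poison. Suppose that $b\ge\frac12$ and $\omega\le\frac1{24}$. For every interior poison $p$ and every target $q$ with $|q|\le b+\frac1{12}$, the distance $D=|q-p|$ is less than $N$, and*
$$\Psi(p)-\Psi(q)\ \ge\ \frac{D(N-D)}{6N}.$$

*Proof sketch.* Lemma 2 gives $|A'-A|\lesssim2bD(N-D)/N$. Lemma 3 bounds $|A'-A|/(\sqrt{A'}+\sqrt A)^2$ by about $5/(12b)$. The product of these two quantities is the last term of (4). ∎

Appendix A contains the full proofs of Lemmas 3 and 4.

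## 5 Optimal Multi-Point Attacks

### 5.1 Structure in the Relaxed Setting

The following theorem proves Conjecture 1 of [3] in a stronger form.

**Theorem 1.** *In the relaxed setting, every locally optimal attack is Seg+E. In particular, every optimal attack is Seg+E, and one can be found in $O(n\lambda)$ time.*

*Proof.* Suppose that $p_1<p_2$ are interior poisons. Lemma 2 gives $p_2-p_1\ge1$, so $b\ge\frac12$. Both points are targets. Lemma 4 then gives both $\Psi(p_1)>\Psi(p_2)$ and $\Psi(p_2)>\Psi(p_1)$, a contradiction. The running time follows from (F2) and (F3). ∎

### 5.2 Structure in the Original Setting

With distinct keys, a poison cannot be placed on top of another one. It must pass the neighboring legitimate keys to reach a free position. The length of this detour is at most
$$\delta=w(\ell+1).$$

**Theorem 2.** *Consider an attack in the original setting with $s$ interior segments.*

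*(a) If it is locally optimal and $\delta<1/12$, then $s\le1$, so it is Seg+E.*

*(b) If it is optimal, then $s=O\big(\min\{N^{1/3},\,(1+\sqrt\delta)\log N\}\big)$, with an absolute implied constant.*

*Proof of (a).* Suppose that there are two interior segments. Lemma 2 gives $b\ge\frac12$, and $\omega\le\delta/2<1/24$ because $\ell\ge1$.

We choose a poison $p_i$ in each segment and a free point $q_i$ next to that segment. Let $p_1$ be the last poison of the left segment and $p_2$ the first poison of the right one.

- *Near case: $p_2-p_1\le N/2$.* Let $q_1$ be the first free point after $p_1$, and $q_2$ the last free point before $p_2$. Then $p_1<q_1\le q_2<p_2$.
- *Far case: $p_2-p_1>N/2$.* Redefine $p_1$ as the first poison of the left segment, and $p_2$ as the last poison of the right one. Let $q_1$ be the last free point before $p_1$, and $q_2$ the first free point after $p_2$. Then $q_1<p_1<p_2<q_2$.

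Only legitimate keys lie between $p_i$ and $q_i$, so $\delta_i=|p_i-q_i|\le\delta$. Hence Lemma 4 applies to every move $p_i\to q_j$.

Put $c_i=\Psi(p_i)-\Psi(q_i)$, $D_1=q_2-p_1$ and $D_2=p_2-q_1$. The moves $p_i\to q_i$ give $c_i>0$, and therefore
$$c_1+c_2\le\delta\Big(\frac{c_1}{\delta_1}+\frac{c_2}{\delta_2}\Big).\tag{5}$$
The moves $p_1\to q_2$ and $p_2\to q_1$ give
$$c_1+c_2\ \ge\ \sum_{i=1}^2\frac{D_i(N-D_i)}{6N}\ \ge\ \frac1{12}\sum_{i=1}^2\min\{D_i,N-D_i\}>0.\tag{6}$$

Let $\varphi_i$ be the average of $f$ between $p_i$ and $q_i$, so that $0\le\varphi_2-\varphi_1\le N$. In the near case both $D_i$ are at most $N/2$, and
$$\frac{c_1}{\delta_1}+\frac{c_2}{\delta_2}=(2\varphi_1-p_1-q_1)+(p_2+q_2-2\varphi_2)\le D_1+D_2 .$$
In the far case both $D_i$ exceed $N/2$, and
$$\frac{c_1}{\delta_1}+\frac{c_2}{\delta_2}=(p_1+q_1-2\varphi_1)+(2\varphi_2-p_2-q_2)\le(N-D_1)+(N-D_2).$$
In either case, (5) and (6) force $\delta\ge1/12$, a contradiction. ∎

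*Proof sketch of (b).* Exchange poisons between two groups of $k$ segments. The term $\int\eta^2$ in (3) is of order $k^2$ times the distance between the groups, while only $2k$ detours are paid for. For the attack to resist all such exchanges, $k$ consecutive segments must span a length $\Omega(k^3)$. By Lemma 2, the available length is less than $N$. Appendix B gives the full proof of both bounds. ∎

### 5.3 Matching Lower Bounds

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\lambda,\ell,T$ be positive integers with $T\ge4\ell+2$ and $\ell^2\ge C_0\lambda^2T$. Then there is a set of $n=2\ell(4\lambda+1)$ keys, with longest run $\ell$, on which every optimal attack in the original setting has at least $\lambda-2$ interior segments and slope $\Theta(\ell/T)$.*

*Proof sketch.* Take $4\lambda+1$ equally spaced clusters, each consisting of $2\ell+1$ consecutive integers with the center removed. Filling a center in an outer cluster gains more than filling any position between clusters. The advantage exceeds the interaction between poisons, so every poison fills a center. Appendix C gives the full proof. ∎

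Choosing $T=4\ell+2$ and $\ell=\Theta(\lambda^2)$ gives $s=\Omega(N^{1/3})$ and $s=\Omega(\sqrt\delta)$. Choosing $\lambda=4$ and $T=\lfloor\ell^2/(16C_0)\rfloor$, with $\ell\to\infty$, gives $s\ge2$ while $\delta=O(1)$ and $w\to0$. Thus the threshold in Theorem 2(a) is tight up to a constant factor, and no absolute bound on the slope alone can replace it.

### 5.4 An Exact Polynomial-Time Algorithm

We return to the integer coordinates. Let $\bar k$ be the mean of $\mathcal K$, and call the instance *sparse* if
$$\sum_{i=1}^n(k_i-\bar k)^2>12(\ell+1)^2M^3.\tag{7}$$
This can be tested in $O(n)$ time. For example, with $n=1000$ and $\lambda=200$, keys having the variance of the uniform distribution on $[0,10^5]$ satisfy (7) whenever $\ell\le5$.

**Theorem 4.** *Consider the original setting. On a sparse instance, every optimal attack is Seg+E, and one can be found with $O(n\lambda^3)$ arithmetic operations. On any other instance, an optimal attack can be found with $O(\ell^2n\lambda^4M^4)$ arithmetic operations.*

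*Proof.* Suppose that (7) holds. Adding points cannot decrease a centered sum of squares. By Cauchy–Schwarz, every attack therefore has
$$w^2\le\frac{N(N^2-1)}{12\sum_i(x_i-\bar x)^2}<\frac1{144(\ell+1)^2}.$$
Theorem 2(a) and (F3) give the first claim.

Otherwise, the range $R=k_n-k_1$ satisfies
$$R^2\le2\sum_i(k_i-\bar k)^2\le24(\ell+1)^2M^3 .$$
Translate the keys so that $k_1=0$. By (F1), at most $2n\lambda$ integers are candidate poisons. We scan them in increasing order and run a subset-sum style dynamic program. The *state* of a set $\mathcal P$ of candidates is
$$(j,\sigma,\gamma)=\Big(|\mathcal P|,\ \sum_{p\in\mathcal P}p,\ G(\mathcal K\cup\mathcal P)-G(\mathcal K)\Big).$$
For each reachable state with $j\le\lambda$, we keep a set maximizing $\sum_{p\in\mathcal P}p^2$. Adding a candidate $p$ larger than all current poisons changes the state to
$$\Big(j+1,\ \sigma+p,\ \gamma+\sum_{k\in\mathcal K}|p-k|+jp-\sigma\Big).$$
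This depends only on the state and on $p$, so one set per state suffices. The sum over $\mathcal K$ is computed once for each candidate.

A state determines $N$, $G$ and $\sum_ix_i$. Since $V=N\sum_ix_i^2-(\sum_ix_i)^2$, formula (1) shows that the stored set maximizes $E$ within its state. We return the best stored set.

Finally, $0\le\sigma\le\lambda R$ and $0\le\gamma\le\lambda MR$. There are thus $O(\lambda^3MR^2)=O(\ell^2\lambda^3M^4)$ states, and each is updated once per candidate. ∎

## 6 Limitations and Future Work

Our results are theoretical, and we report no experiments. The dynamic program for dense instances shows that the problem is polynomial-time solvable, but its exponent is too large for practical use. Its running time is polynomial in $\lambda$, not in $\log\lambda$.

We have not optimized the constant $1/12$. We also do not know whether the logarithmic factor in Theorem 2(b) is needed.

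## 7 Conclusion

Optimal attacks on linear regression over CDFs are Seg+E whenever duplicates are allowed or the keys are sparse. For arbitrary distinct keys, the worst-case number of segments is $\Theta(N^{1/3})$. In both settings, the exact worst-case loss under a given poisoning budget can be computed in polynomial time.

## Appendix A. Proofs of the Lemmas on Refitting

We first bound the last term of (4) for moves that decrease $A$. Let $p\ne0$ be an interior poison. By reflection, assume $p>0$. Since $u_N>p$ and $\sum_iu_i=0$,
$$A\ge2p^2+\frac{4p^2}{N-2}\ge\frac{2Np^2}{N-1},\qquad\text{so}\qquad z:=\frac{Np^2}{(N-1)A}\le\frac12 .$$
Minimizing the expression for $A'$ in (4) over $q$ gives $A'\ge(1-z)A$. On $[0,\frac12]$ we have $\sqrt{1-z}\ge1-\frac35z$, and hence $(1+\sqrt{1-z})^2\ge4-\frac{11}5z$. Thus, whenever $A'\le A$,
$$\big(\sqrt A-\sqrt{A'}\big)^2=\frac{(A-A')^2}{(\sqrt A+\sqrt{A'})^2}\le\varepsilon\,(A-A'),\qquad\text{where }\ \frac1\varepsilon=\frac4z-\frac{11}5.\tag{8}$$
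Note that $\varepsilon\le1/5$ and $1/\varepsilon\ge2/z$.

### A.1 Proof of Lemma 3

By reflection, we may assume $p>0$. Lemma 2 gives $N\ge2p+3$.

Let $h(t)=\sum_i|t-u_i|-N|t|$. It equals $2\sum_i(u_i-t)_+$ for $t\ge0$, and $2\sum_i(t-u_i)_+$ for $t\le0$. Hence $h\ge0$. Using $\sum_j|u_i-u_j|\ge N|u_i|$ in (2), we obtain
$$A=\int h,\qquad A\ge\frac N4h(0).\tag{9}$$

**Values at targets.** Let $t\in[-p,p]$ be a target, and put $D=p-t$. Then $A-A'=p^2-t^2+D^2/N\ge0$. Substitute $\Psi(t)=t^2-N|t|-h(t)$ into (4), apply (8), and discard $h(p)\ge0$. This gives
$$h(t)\ge(p-|t|)\big(N-(1+\varepsilon)(p+|t|)\big)+D\Big(1-\frac{(1+\varepsilon)D}N\Big).\tag{10}$$
The inequality also holds trivially at $t=p$.

**Values between targets.** For $t\in[0,p]$, let $\tau(t)$ be the smallest point $\ge t$ that is a target or equals $p$. For $t<0$, let $\tau(t)$ be the largest target $\le t$, if there is one. We claim that
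$$h(t)\ge h(\tau)+\frac{(\tau-t)^2}\omega,\qquad\tau=\tau(t).\tag{11}$$
In the relaxed setting $\tau=t$, and we read the last term as zero.

In the original setting, suppose $t\ge0$. All grid points in $[t,\tau)$ are occupied, and $u_N>\tau$. So for $r\in(t,\tau)$, at least $(\tau-r)/w$ keys exceed $r$. Integrating $-h'(r)=2\#\{i:u_i>r\}$ proves (11). The case $t<0$ is symmetric, using $u_1<\tau$.

**A first bound.** Take $\tau=\tau(0)\in[0,p]$. The last term in (10) is nonnegative at $\tau$, because $D\le N/2$. Using $N\ge2p$ and $\varepsilon\le1/5$, inequalities (10) and (11) give
$$h(0)\ge(p-\tau)\Big(\frac45p-\frac65\tau\Big)+\frac{\tau^2}\omega\ge p^2\Big(\frac45-\frac\omega{1+6\omega/5}\Big).$$
Since $\omega\le1$, this is at least $p^2/3$. By (9), $A\ge Np^2/12$, which is the first claim.

From now on, assume $\omega\le1/24$. The same inequality gives $h(0)\ge\frac34p^2$, so $A\ge\frac3{16}Np^2$. Therefore $1/\varepsilon\ge2/z\ge\frac38(N-1)\ge\frac34p$. It follows that $2p\varepsilon\le3\le N-2p$, that is,
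$$1+\varepsilon\le\alpha:=\frac N{2p}.$$

**The improved bound.** The last term in (10) is now nonnegative for all $D\le2p$. Hence $h(\tau)\ge\alpha(p-|\tau|)_+^2$ at every target $\tau$ and at $\tau=p$.

Let $t_0$ be the smaller of $0$ and the leftmost target, and define $\alpha'$ by $1/\alpha'=1/\alpha+\omega$. By (11) and Cauchy–Schwarz,
$$h(t)\ge\alpha'(p-|t|)^2\qquad\text{for }\max\{t_0,-p\}\le t\le p.\tag{12}$$
If $\alpha'\ge6/5$, then (9) gives $A\ge\frac3{10}Np^2$, as required.

Otherwise $1/\alpha>\frac56-\frac1{24}=\frac{19}{24}$. Thus $\alpha\omega<\frac1{19}$ and $\alpha'>\frac{19}{20}\alpha$.

We next note that $h(t_0)\le\omega N^2$. In the relaxed setting $t_0=u_1$, so $h(t_0)=0$. In the original setting, some $j<N$ keys occupy the grid points immediately before the leftmost target, and no other key lies to its left. Hence $h(t_0)\le wj(j+1)\le wN^2$.

Put $y=(p+t_0)_+$. If $y>0$, then (12) at $t_0$ gives $\alpha'y^2\le\omega N^2=4\alpha^2\omega p^2$. In every case, therefore, $(y/p)^2<80/361$. Since $80^3<4\cdot361^2$, we get $(y/p)^3<2/19$. Integrating (12) yields
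$$A\ge\frac{\alpha'}3(2p^3-y^3)\ge\frac{19}{20}\cdot\frac{36}{19}\cdot\frac{\alpha p^3}3=\frac3{10}Np^2 .$$
This proves the second claim. ∎

### A.2 Proof of Lemma 4

Put $\beta=b+\frac1{12}$. Lemma 2 gives $N\ge2b+3$, so $D\le2\beta\le N-1$. Since $|p|,|q|\le\beta$, we have $|p+q|\le2\beta-D$. Hence
$$|A'-A|\le D\Big(2\beta-D\,\frac{N-1}N\Big)\le2\beta\,\frac{D(N-D)}N.\tag{13}$$
Lemma 3 gives $A\ge\frac3{10}Nb^2$. We claim that
$$\big(\sqrt{A'}-\sqrt A\big)^2\le\frac5{12\beta}|A'-A|.\tag{14}$$

If $A'<A$, then $p\ne0$, and (8) applies with
$$\frac1\varepsilon\ge\frac65(N-1)-\frac{11}5\ge\frac{12}5b+\frac15=\frac{12}5\beta .$$
If $A'\ge A$, then $A'-A\le q^2\le\beta^2$. Since $b\ge\frac12$, we have $Nb^2\ge(2b+3)b^2\ge2\beta^3$, and so $4A\ge\frac{12}5\beta^3$. Now (14) follows from $(\sqrt{A'}-\sqrt A)^2\le(A'-A)^2/(4A)$.

By (13) and (14), the last term of (4) is at most $\frac56D(N-D)/N$. ∎

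## Appendix B. Proof of Theorem 2(b)

Let $p_1<\dots<p_s$ be the last poisons of the interior segments. Let $q_i$ be the first free point after $p_i$, so that $q_i-p_i\le\delta$. Put $b=\max_i|p_i|$. Lemmas 2 and 3 give $b<N/2$ and $Nb^2\le12A$.

For $i<s$, define the *gap* $d_i=p_{i+1}-p_i$. We have $p_i<q_i<p_{i+1}$, so $d_i\ge1$ by Lemma 2. That lemma, applied to $p_{i+1}$ and $q_i$, and the monotonicity of $f$ also give $f\le p_{i+1}$ on $[p_i,q_i]$. Thus
$$c_i:=\Psi(p_i)-\Psi(q_i)\le2\int_{p_i}^{q_i}(p_{i+1}-t)\,dt\le\min\{d_i^2,\,2\delta d_i\}.\tag{15}$$

**Moves within a short window.** Consider a feasible move of several poisons for which $\eta$ is supported in a subinterval of $[-b,b]$ of length at most $N/400$. Write
$$Q=\int\eta^2,\qquad x=2\Big|\int t\,\eta\Big|,\qquad y=\frac1N\Big(\int\eta\Big)^2 .$$
By Cauchy–Schwarz, $y\le Q/400$ and $x^2\le Nb^2Q/100\le0.12\,AQ$. Since $|A'-A|\le x+y$,
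$$\big(\sqrt{A'}-\sqrt A\big)^2\le\min\Big\{x+y,\ \frac{(x+y)^2}A\Big\}\le\max\Big\{2y,\ \frac{4x^2}A\Big\}\le0.48\,Q .$$
The attack is optimal, so (3) holds, and its right side is at least $Q/2$.

Now take consecutive gaps of total length at most $N/400$. Let $I$ and $J$ be two sets of $k$ of their indices, with $\max I<\min J$. Apply the preceding bound to the move from $\{p_i\}_{i\in I}$ to $\{q_j\}_{j\in J}$, and to the move from $\{p_j\}_{j\in J}$ to $\{q_i\}_{i\in I}$. In the first move, $\eta=k$ between $p_{\max I}$ and $p_{\min J}$. Adding the two inequalities gives
$$k^2\,(p_{\min J}-p_{\max I})\le2\sum_{i\in I\cup J}c_i.\tag{16}$$

Let $g(m)$ be the smallest total length of $m$ consecutive gaps, and let $m_0=\lfloor(s-1)/400\rfloor$. We may assume $m_0\ge1$. Then $g(1)\ge1$. Since $p_s-p_1<N$, we also have $g(m)\le N/400$ for all $m\le m_0$.

**The cube-root bound.** Let $5k\le m_0$, and take $5k$ consecutive gaps of total length $g(5k)$. Let $I$ index the $k$ smallest of the first $2k$ gaps, and $J$ the $k$ smallest of the last $2k$. Each selected gap is at most $g(5k)/k$, so $\sum_{I\cup J}d_i^2\le g(5k)^2/k$. The middle $k$ gaps separate $I$ from $J$. By (15) and (16),
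$$g(5k)^2\ge\tfrac12k^3g(k).$$
With $\kappa=1/(2\cdot125^2)$, induction gives $g(m)\ge\kappa m^3$ for every power of five $m\le m_0$. Hence $\kappa(m_0/5)^3\le N/400$, and $s=O(N^{1/3})$.

**The bound in terms of $\delta$.** Let $k=\lceil\sqrt{8\delta}\,\rceil$ and $m+2k\le m_0$. Take $m+2k$ consecutive gaps of total length $g(m+2k)$. Let $I$ and $J$ index the first and last $k$ of them. By (15) and (16), $k^2g(m)\le4\delta\,g(m+2k)$, so $g(m+2k)\ge2g(m)$.

Therefore $2^j\le N$ whenever $1+2kj\le m_0$. This gives $s=O((1+\sqrt\delta)\log N)$. ∎

## Appendix C. Proof of Theorem 3

We use integer coordinates; a translation makes all keys positive if desired. All implied constants are absolute and independent of $C_0$.

Put $L=2\ell+1$ and $m=4\lambda+1$, so that $T\ge2L$. Define
$$\mathcal X_0=\{jT+i:\ |j|\le2\lambda,\ |i|\le\ell\}.$$
Call the points $jT$ *holes*, and let $\mathcal K$ be $\mathcal X_0$ without the holes. Its longest run has length $\ell$. The hypotheses imply $\ell\ge4C_0$, so we may assume that $L$ is large.

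Write $v_a=(a^2-1)/12$. The set $\mathcal X_0$ has $N_0=mL$ points, mean $0$, and range $R=\Theta(mT)$. Its variance and its covariance with the ranks are
$$\mathrm{Var}=T^2v_m+v_L,\qquad\mathrm{Cov}=TLv_m+v_L .$$
Its slope is therefore
$$w_0=\frac LT+\zeta,\qquad\zeta=\Big(1-\frac LT\Big)\frac{v_L}{T^2v_m+v_L}=\Theta\Big(\frac{\ell^2}{\lambda^2T^2}\Big).$$
In particular, $w_0=\Theta(\ell/T)$, $G=\Theta(N_0^2R)$ and $V=\Theta(N_0^2R^2)$.

**Marginal gains.** For any attack $\mathcal P$, the set $\mathcal X=\mathcal K\cup\mathcal P$ differs from $\mathcal X_0$ in $O(\lambda)$ points. Thus its parameters $N,G,V,w$ are those of $\mathcal X_0$ up to factors $1+O(\lambda/N_0)$. This proves the claim about the slope.

Inserting a free integer $x$ increases $G$ by $S_1(x)=\sum_i|x-x_i|=O(NR)$. It increases $V$ by $S_2(x)=\sum_i(x-x_i)^2=O(NR^2)$. A first-order expansion of (1) gives
$$E(\mathcal X\cup\{x\})-E(\mathcal X)=\frac N6-\frac{wS_1(x)}N+\frac{w^2S_2(x)}{N^2}+O(1).$$
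Replacing $\mathcal X$ by $\mathcal X_0$ changes $S_1$ by $O(\lambda R)$ and $S_2$ by $O(\lambda R^2)$. It therefore changes the right side by $O(\lambda)$. So, uniformly in $\mathcal P$ and $x$,
$$E(\mathcal X\cup\{x\})-E(\mathcal X)=\Gamma(x)+O(\lambda),\tag{17}$$
where
$$\Gamma(x)=\frac{N_0}6+\frac{w_0}{N_0}\Big(w_0x^2-\sum_{x'\in\mathcal X_0}|x-x'|+\mathrm{Cov}\Big).$$

**Evaluating $\Gamma$.** Write $x=jT+y$ with $|j|\le2\lambda$ and $|y|\le T/2$. Put $\sigma(y)=\sum_{|i|\le\ell}|y-i|$. Then
$$\sum_{x'\in\mathcal X_0}|x-x'|=LT(j^2+3v_m)+2jLy+\sigma(y).$$
Since $3v_L=\ell(\ell+1)$, we obtain
$$\Gamma(x)=\frac{w_0}{N_0}\psi(x)+\Gamma_0,$$
where
$$\psi(x)=\zeta x^2+\frac LTy^2-\sigma(y)+\ell(\ell+1),\qquad\Gamma_0=\frac{N_0^2-12w_0\mathrm{Cov}}{6N_0}.$$
By Cauchy–Schwarz, $w_0\mathrm{Cov}=\mathrm{Cov}^2/\mathrm{Var}\le v_{N_0}$. Hence $\Gamma_0>0$.

At a hole, $\psi(jT)=\zeta j^2T^2$. Call the $\lambda+1$ holes with $\lambda\le j\le2\lambda$ *good*. They have $\psi=\Omega(\ell^2)$, and hence
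$$\Gamma-\Gamma_0=\Omega\big(\ell^2/(\lambda T)\big)=\Omega(C_0\lambda).$$

A feasible poison that is not a hole has $|x|\le2\lambda T$ and $\ell+1\le|y|\le T/2$. Then $\sigma(y)=L|y|$, and $\frac LTy^2-L|y|$ is decreasing in $|y|$ on this range. Since $v_m\ge4\lambda^2/3$,
$$\psi(x)\le\Big(1-\frac LT\Big)\ell(\ell+1)-\Big(1-\frac LT\Big)(\ell+1)^2<0 .$$
Thus $\Gamma<\Gamma_0$ at every such point.

**The optimal attacks.** Choose $C_0$ so large that the advantage of a good hole exceeds twice the error in (17). Every attack leaves some good hole unused. If the attack has fewer than $\lambda$ poisons, filling that hole increases $E$. If it has a poison that is not a hole, moving that poison to the good hole increases $E$.

Hence every optimal attack consists of exactly $\lambda$ holes. All integers between clusters remain free, so each filled hole outside the two extreme clusters is a separate interior segment. There are at least $\lambda-2$ such holes. ∎
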